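\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\smax}{s_\mathrm{max}}
\newcommand{\dmax}{d_\mathrm{max}}
\newcommand{\tG}{\widetilde{\Gamma}}
\newcommand{\oG}{\overline{G}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Optimal large-deviation significance of principal components under unknown correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The large deviations of the top sample eigenvalue measure the significance of a principal component when the null covariance is known. We determine how much significance survives when it is not. We consider real or complex Gaussian data whose dimension is proportional to the sample size $n$. The population eigenvalues are bounded above and below, with a limiting law and finitely many outliers. For every closed hypothesis on finitely many leading population eigenvalues, the others being unknown, we compute the best exponential rate of decay of a valid $p$-value built from the sample eigenvalues. We then test the equality of the $q_n$ largest population eigenvalues against one detectable outlier. If the edge of the bulk is regular and $1\ll q_n\ll\sqrt n$, the second branch of the Stieltjes transform in Maillard's rate function must be replaced by its value at the edge. This strictly lowers the rate, and a closed-form statistic is optimal. If the bulk eigenvalues take finitely many values, Maillard's rate is recovered for $\sqrt n\ll q_n\ll n$. Our main tool is a formula, at exponential order $n$, for the likelihood ratio of the whole sample spectrum over a correlated background.
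\end{abstract}

\maketitle

Random matrix theory meets data most directly in principal components analysis (PCA). The Tracy-Widom law describes the largest sample eigenvalue of pure noise \cite{johnstone}, and a strong enough signal detaches an outlier from the spectrum \cite{bbp}. Large deviations tell how unlikely it is that noise alone produces such an outlier \cite{mv}.

Let $X$ be an $m\times n$ matrix whose columns are independent centered Gaussian vectors with covariance $\Gamma$, real ($\beta=1$) or circular complex ($\beta=2$), and set $\kappa\equiv\beta/2$. We write $d_1\geq\dots\geq d_m$ for the eigenvalues of $\Gamma$, and $\lambda_1\geq\lambda_2\geq\cdots$ for those of $S\equiv XX^\dagger$, completed by zeros. The law of the data is $\PP_\Gamma$, and $p_\Gamma(\lambda)$ is the joint density of the positive $\lambda_i$.

In order to gauge the significance of PCA on correlated data, Maillard \cite{maillard} computed the right tail of $\lambda_1$ for a general $\Gamma$ without outliers. Husson and McKenna \cite{hm} proved his formula. It takes the spectrum of $\Gamma$ as an input, whereas in practice $\Gamma$ is seen only through the sample under test. Tests such as \cite{onatski,dl} allow for unknown correlations, but they are calibrated by limit laws at a fixed level.

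What the best test can achieve is decided by the likelihood $p_\Gamma$. Likelihood ratios \cite{omh,jo} and error exponents \cite{bdmn} have been analyzed for finite-rank perturbations of white noise. With a correlated background, $p_\Gamma$ contains a Harish-Chandra-Itzykson-Zuber (HCIZ) integral of full rank. The general asymptotics of its logarithm \cite{gz02} have an error $o(n^2)$, far above the relevant order $n$. In this setting, optimality has been studied among linear spectral statistics, for weak signals \cite{dobriban}.

In this letter we compute the likelihood ratio at order $n$ over a correlated background. We deduce the largest significance that the sample spectrum can give to a statement on the leading eigenvalues of $\Gamma$, when the rest of $\Gamma$ is unknown.

We fix $L>1$ and work under the following assumption.
\begin{itemize}
\item[(A)] As $n\to\infty$, $m/n\to\alpha\in(0,\infty)$. All $d_i$ lie in $[1/L,L]$, their empirical law converges to $\rho$, and for each fixed $i$, $d_i$ has a limit $1/\theta_i$.
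\end{itemize}
Let $\dmax$ be the right edge of the support of $\rho$, so that $\theta_i\leq1/\dmax$. The spectral law of $X^\dagger X/n$ converges to a measure $\sigma$ with right edge $\smax$ \cite{mp}. (Ref.~\cite{maillard} divides by $m$, which only rescales the spectrum.) For $x\geq\smax$ and $0<\omega<1/\dmax$, define
\begin{align*}
G(x)&\equiv\int\frac{\sigma(\dd u)}{x-u}, & U(x)&\equiv\int\ln(x-u)\,\sigma(\dd u),\\
\psi(\omega)&\equiv\frac1\omega+\alpha\int\frac{t\,\rho(\dd t)}{1-\omega t}, & \Phi_x(\omega)&\equiv x\omega-1-\ln\omega+\alpha\int\ln(1-\omega t)\,\rho(\dd t),
\end{align*}
and extend $\psi,\Phi_x$ to $\omega=1/\dmax$ by taking limits. The function $\psi$ is strictly convex, with a minimizer $\omega_c\in(0,1/\dmax]$. By \cite{sc}, $\psi(\omega_c)=\smax$ and $G$ is the inverse of $\psi$ on $(0,\omega_c]$. In particular $G(\smax)=\omega_c$. We call the edge \emph{regular} if $\omega_c<1/\dmax$. We also have
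\begin{equation}\label{eq:U}
U(x)=\Phi_x(G(x))=\min_{0<\omega\leq\omega_c}\Phi_x(\omega).
\end{equation}
Indeed $\partial_\omega\Phi_x=x-\psi$, and the first two expressions have the same derivative and equal $\ln x+o(1)$ at infinity.

The second branch of \cite{maillard} is $\oG(x)\equiv\max\{\omega\leq1/\dmax:\psi(\omega)\leq x\}$. For $0<\theta\leq1/\dmax$ and $x\geq\smax$, we set
\begin{equation}\label{eq:I}
I_\theta(x)\equiv\kappa\int_{x(\theta)}^x\big[\min(\theta,\oG(u))-G(u)\big]\dd u
=\kappa\big[\Phi_x\big(\min(\theta,\oG(x))\big)-U(x)\big],
\end{equation}
where $x(\theta)\equiv\psi(\min(\theta,\omega_c))$. The two forms agree at $x(\theta)$ and have the same derivative. The function $I_\theta(x)$ is continuous in $(\theta,x)$ and nonnegative, and it vanishes only at $x=x(\theta)$. Maillard's rate function is $I\equiv I_{1/\dmax}$. Finally, $x_i\equiv x(\theta_i)$ is the limit of $\lambda_i/n$; this known fact \cite{by} is recovered below.

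We first state and discuss our results, and give an explicit optimal test. The proofs follow, with three technical steps placed in the appendices.

{\bf Large deviations of the likelihood -}
At exponential order, the likelihood of the leading population eigenvalues depends only on the leading sample eigenvalues, which are paired with them in order.

\begin{theorem}\label{thm:lr}
Let $\Gamma$ and $\tG$ satisfy (A), with $d_i=\tilde d_i$ for all $i>q$, where $q$ is fixed. Put $\hat x_i\equiv\max(\lambda_i/n,\smax)$. For all $\epsilon,R>0$ there is $c>0$ such that, for large $n$,
\begin{equation*}
\PP_\Gamma\Big(\lambda_1\leq Rn,\ \Big|\frac1n\ln\frac{p_\Gamma(\lambda)}{p_{\tG}(\lambda)}-\sum_{i=1}^q\big[I_{\tilde\theta_i}(\hat x_i)-I_{\theta_i}(\hat x_i)\big]\Big|>\epsilon\Big)\leq e^{-cn^2}.
\end{equation*}
\end{theorem}

The common eigenvalues $d_{q+1},\dots,d_m$ may include $o(n)$ further outliers, and the edge need not be regular.

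{\bf Optimal significance -}
A \emph{null hypothesis} $\cH_n$ is a compact set of covariance matrices with spectrum in $[1/L,L]$, defined by conditions on the eigenvalues. A \emph{$p$-value} is a possibly randomized function $\pi_n(\lambda)$ such that $\PP_{\tG}(\pi_n\leq u)\leq u$ for all $u\geq0$ and $\tG\in\cH_n$. This is required exactly, at each $n$.

The following construction is in the spirit of Hoeffding's test \cite{hoeffding}. Let $C_k(\lambda)\in\mathbb N^{2k}$ list the integer parts of $\lambda_1,\dots,\lambda_k$ and of $\Tr(S/n),\dots,\Tr(S/n)^k$. With $w(c)\equiv\prod_l2(1+c_l)^2$, set
\begin{equation}\label{eq:pstar}
\pi_n^\star(\lambda)\equiv\sup_{\tG\in\cH_n}\ \inf_{k\geq1}\ 2^k\,w(C_k(\lambda))\ \PP_{\tG}\big(C_k=C_k(\lambda)\big).
\end{equation}
Since $\sum_k\sum_c2^{-k}/w(c)\leq1$, a union bound shows that $\pi^\star_n$ is a $p$-value. It uses no knowledge of $\rho$ or of the true $\Gamma$.

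Following Bahadur \cite{bahadur}, we compare $p$-values by their decay under the true law. We say that the \emph{optimal exponent} is $\cE\in[0,\infty]$ if:
\begin{itemize}
\item[$(i)$] for $E>\cE$, every $p$-value satisfies $\PP_\Gamma(\pi_n\leq e^{-nE})\to0$;
\item[$(ii)$] for $E<\cE$, $\PP_\Gamma(\pi^\star_n\leq e^{-nE})\to1$.
\end{itemize}

\begin{theorem}\label{thm:opt}
Let $\Gamma$ satisfy (A) and $d_{q+1}\leq\dmax$, with $q$ fixed. Let $\cH$ be a nonempty closed subset of $\{L\geq\tilde d_1\geq\dots\geq\tilde d_q\geq1/L\}$. For the null hypothesis $(\tilde d_1,\dots,\tilde d_q)\in\cH$, the optimal exponent is
\begin{equation}\label{eq:main}
\cE=\inf\Big\{\sum_{i=1}^qI_{1/\tilde d_i}(x_i)\ :\ \tilde d\in\cH,\ \tilde d_q\geq\dmax\Big\},
\end{equation}
with $\inf\emptyset=\infty$.
\end{theorem}

One can increase $q$ without changing the null hypothesis, so $\Gamma$ may have any finite number of eigenvalues above $\dmax$.

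The null hypothesis of \cite{maillard} is that the covariance has no outlier. To give it a meaning at finite $n$, we ask that the top eigenvalue have a large multiplicity.

\begin{theorem}\label{thm:tr}
Let $\Gamma$ satisfy (A), with $d_2\leq\dmax$ and $x\equiv x_1>\smax$. Consider the null hypothesis $\tilde d_1=\dots=\tilde d_{q_n}$, where $q_n\to\infty$.
\begin{itemize}
\item[(a)] If the edge is regular and $q_n=o(\sqrt n)$, the optimal exponent is
\begin{equation}\label{eq:Istar}
I_\star(x)\equiv\frac\beta2\int_{\smax}^x\big[G(\smax)-G(u)\big]\dd u.
\end{equation}
\item[(b)] If $\rho$ has a finite support which contains $d_2,\dots,d_m$, and if $q_n/\sqrt n\to\infty$ and $q_n=o(n)$, the optimal exponent is
\begin{equation*}
I(x)=\frac\beta2\int_{\smax}^x\big[\oG(u)-G(u)\big]\dd u.
\end{equation*}
\end{itemize}
\end{theorem}

{\bf Discussion -}
The bound $(i)$ covers every function of the sample eigenvalues, however finely it looks at the bulk. It also covers tests that use the eigenvectors, if the eigenbasis of $\Gamma$ is uniformly random. Indeed, the law of $X$ given $\lambda$ then does not depend on the $d_i$, so such a test is a randomized function of $\lambda$.

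{\it Consistency with previous results -}
For one outlier and the null hypothesis $\tilde d_1\leq\dmax$, eq.~\eqref{eq:main} gives $I(x_1)$. The rate of \cite{maillard,hm} is thus the best possible significance for an observer who is told $\dmax$. Rate functions of the type \eqref{eq:I} are known for spiked white noise \cite{bg,gh} and for a deformed GOE matrix with an outlier \cite{boursier}. Those results estimate probabilities of events, while $(i)$ requires a comparison of densities.

{\it Separating two components -}
Take the null hypothesis $\tilde d_k=\dots=\tilde d_l$, and let $\bar x$ be the mean of $x_k,\dots,x_l$. Then
\begin{equation}\label{eq:tie}
\cE=\kappa\sum_{i=k}^l\big[U(\bar x)-U(x_i)\big].
\end{equation}
To see this, note that $I_\theta(x)$ is nondecreasing in $\theta\geq\omega_c$. For $\theta\leq\omega_c$ we have $\sum_iI_\theta(x_i)=\kappa\sum_i[\Phi_{\bar x}(\theta)-U(x_i)]$, which is minimal at $\theta=G(\bar x)$ by eq.~\eqref{eq:U}. If $x_k>\smax$, this value lies in $[\theta_k,\theta_l]$, so the other $\tilde d_i$ can be set to $1/\theta_i$ at no cost. If $x_k=\smax$, the choice $\theta=\theta_k$ shows that both sides vanish. For $l=k+1$, eq.~\eqref{eq:tie} is the optimal significance of the $k$-th gap of the scree plot.

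{\it A phase transition -}
At a regular edge, $\oG(u)>G(\smax)$ for $u>\smax$, so that $I_\star(x)<I(x)$. The reason for this loss is that $o(\sqrt n)$ population eigenvalues can sit just below the detection threshold $1/\omega_c$ at a subexponential cost in likelihood. They make a sample outlier much cheaper to produce. A finitely supported $\rho$ has a regular edge, so in the setting of (b) the optimal exponent jumps from $I_\star$ to $I$ at the scale $q_n\asymp\sqrt n$.

For example, if $\rho=\delta_1$ and $\alpha=1$, then $\psi(\omega)=1/[\omega(1-\omega)]$, hence $G+\oG=2G(\smax)$ and $I_\star=I/2$. At exponential order, an outlier with probability $10^{-100}$ under white noise is then worth a $p$-value of only $10^{-50}$ in regime (a).

{\bf An explicit test -}
Eq.~\eqref{eq:pstar} is not meant for computation, but in regime (a) a closed formula can replace it. For $2\leq q<\min(m,n)$, let $\bar\lambda$ be the mean of $\lambda_1,\dots,\lambda_q$, and
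\begin{equation*}
T_q\equiv\kappa\sum_{j=q+1}^n\sum_{i=1}^q\ln\frac{\bar\lambda-\lambda_j}{\lambda_i-\lambda_j}.
\end{equation*}
Such factors appear in the fixed-dimension approximations of Lawley and James \cite{lawley,james}. Let $Q_q(t)$ be the probability that a standard Gamma variable of shape $f_q\equiv\kappa q(q-1)+q-1$ exceeds $t$.

\begin{proposition}\label{prop:test}
For every positive definite $\tG$ with $\tilde d_1=\tilde d_{q+1}$, we have $\PP_{\tG}(T_q>t)\leq Q_q(t)$ for all $t$. In the setting of Theorem~\ref{thm:tr}(a), with $q=q_n-1$, $-n^{-1}\ln Q_q(T_q)\to I_\star(x)$ in probability.
\end{proposition}

The proof is in Appendix~\ref{app:test}. It conditions on the other sample eigenvalues, as was done for white noise in \cite{ctt}.

{\bf Derivation of the results -}
Below, $c$ and $C$ are positive constants independent of $n$. We recall that $\PP_\Gamma(\lambda_1>Rn)$ is exponentially small if $R>L(1+\sqrt\alpha)^2$.

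{\it Informal introduction to the method -}
We never evaluate the full-rank HCIZ integral. We remove the largest eigenvalue of $\Gamma$ together with the largest eigenvalue of $S$. What remains is again a Wishart model, and the ratio of the two densities is an average of rank-one spherical integrals, of the kind used in \cite{maillard}. These concentrate at speed $n^2$, so the removal can be iterated. Theorem~\ref{thm:tr}(a) needs a second construction, which hides many eigenvalues in the background.

{\it Removing eigenvalues -}
Let $N\equiv\min(m,n)$ and $\Lambda\equiv\mathrm{Diag}(\lambda_1,\dots,\lambda_m)$. With $O$ a Haar orthogonal or unitary matrix, the classical density is (see e.g.\ \cite{forrester})
\begin{equation}\label{eq:wishart}
p_\Gamma(\lambda)=\frac{c_{m,n}}{(\det\Gamma)^{\kappa n}}\prod_{i<j\leq N}(\lambda_i-\lambda_j)^\beta\prod_{i\leq N}\lambda_i^{\kappa(|m-n|+1)-1}\ \E\,e^{-\kappa\Tr\Gamma^{-1}O\Lambda O^\dagger}.
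\end{equation}
Here $c_{m,n}=\kappa^{\kappa mn}\prod_{j\leq N}\Gamma_E(\kappa)/[\Gamma_E(\kappa j)\Gamma_E(\kappa|m-n|+\kappa j)]$, where $\Gamma_E$ is Euler's function. By Stirling's formula, $a_{m,n}\equiv c_{m,n}/c_{m-1,n-1}$ satisfies
\begin{equation}\label{eq:stirling}
\ln a_{m,n}=\kappa(m+n-m\ln m-n\ln n)+O(\ln n).
\end{equation}
The next identity is a relative of the column-by-column recursion for HCIZ integrals \cite{gk}.

\begin{lemma}\label{lem:id}
Let $B\geq0$ have size $m-q$, and let $y_i$ consist of the last $m-q$ entries of the $i$-th column of $O$. Let $S'\equiv O'\mathrm{Diag}(\lambda_{q+1},\dots,\lambda_m)O'^\dagger$, with $O'$ Haar and independent of $O$. Set $K(y)\equiv B^{1/2}(y-S')B^{1/2}$. Then
\begin{equation*}
\E\,e^{-\Tr(0\oplus B)O\Lambda O^\dagger}=\E\Big[e^{-\Tr BS'}\,e^{-\sum_{i\leq q}y_i^\dagger K(\lambda_i)y_i}\Big].
\end{equation*}
\end{lemma}

\begin{proof}
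Write the last $m-q$ rows of $O$ as $(Y,W)$, so that $WW^\dagger=1-YY^\dagger$. We may replace $O$ by $O(1\oplus O')$. The trace becomes $\sum_{i\leq q}\lambda_iy_i^\dagger By_i+\Tr(W^\dagger BWS')$. The average over $O'$ depends on $W^\dagger BW$ only through its spectrum. We can therefore replace this matrix by $B^{1/2}WW^\dagger B^{1/2}=B-B^{1/2}YY^\dagger B^{1/2}$, which gives the claim.
\end{proof}

Let $P_i$, with density $p_i$, be the law of the positive sample eigenvalues for $n-i$ observations with covariance $\mathrm{Diag}(d_{i+1},\dots,d_m)$. Write $\Gamma=d_1\oplus\Gamma'$, and apply Lemma~\ref{lem:id} to eq.~\eqref{eq:wishart} with $q=1$ and $B=\kappa(\Gamma'^{-1}-d_1^{-1})$. For $y>\lambda'_1$ we obtain
\begin{equation}\label{eq:step}
p_\Gamma(y,\lambda')=\bar\varphi(y,\lambda')\,p_1(\lambda'),\qquad\bar\varphi(y,\lambda')\equiv\E[\varphi(y,S')\,|\,\lambda'].
\end{equation}
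Now $S'=X'X'^\dagger$ is a Wishart matrix with $n-1$ observations, covariance $\Gamma'$ and eigenvalues $\lambda'$, and
\begin{equation}\label{eq:phi}
\varphi(y,S')\equiv\frac{a_{m,n}\,e^{-\kappa y/d_1}}{d_1^{\kappa n}(\det\Gamma')^\kappa}\ y^{\kappa(m-n+1)-1}\det(y-X'^\dagger X')^\beta\ J(y,S').
\end{equation}
The last factor is $J(y,S')\equiv\E_ue^{-u^\dagger(0\oplus K(y))u}$, with $u$ uniform on the unit sphere in dimension $m$.

For $y>\|S'\|$ we have $J\leq1$ and $-\|B\|\leq\partial_y\ln J\leq0$. Moreover, for $N\geq2$ the power of $y$ times the determinant increases with $y$. With eq.~\eqref{eq:stirling}, this gives
\begin{equation}\label{eq:crude}
\varphi(y,S')\leq e^{Cn},\qquad\varphi(y,S')\leq e^{\kappa L(y'-y)}\varphi(y',S')\qquad\text{for }\|S'\|<y\leq y'\leq Rn.
\end{equation}
The same bounds hold for $\bar\varphi$.

{\it The spherical integral -}
The asymptotics of $J$ lead to the following estimate, proven in Appendix~\ref{app:step}.

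\begin{proposition}\label{prop:step}
Assume (A), and fix $\epsilon,\eta,R>0$. For large $n$, outside an exceptional set of $\lambda'$ of $P_1$-probability at most $e^{-cn^2}$,
\begin{equation}\label{eq:local}
\big|n^{-1}\ln\bar\varphi(y,\lambda')+I_{\theta_1}(y/n)\big|\leq\epsilon\qquad\text{whenever}\quad\max(\lambda'_1,n\smax)+\eta n\leq y\leq Rn.
\end{equation}
\end{proposition}

Iterating eq.~\eqref{eq:step} gives
\begin{equation}\label{eq:iter}
p_\Gamma(\lambda)=p_q(\lambda_{>q})\prod_{i=1}^q\bar\varphi_i(\lambda_i,\lambda_{>i}),
\end{equation}
and Proposition~\ref{prop:step} applies to $\bar\varphi_i$, with $\theta_i$ and $P_i$. By eq.~\eqref{eq:crude}, any set $\mathcal A$ satisfies
\begin{equation}\label{eq:transfer}
\PP_\Gamma(\lambda_1\leq Rn,\ \lambda_{>i}\in\mathcal A)\leq e^{Cn}P_i(\mathcal A).
\end{equation}
The exceptional sets are therefore negligible under $\PP_\Gamma$ too.

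Let $z_1,\dots,z_q\geq\smax$, and suppose that $|\lambda_i/n-z_i|\leq\eta$ for $i\leq q$. By eq.~\eqref{eq:crude}, the $i$-th factor of eq.~\eqref{eq:iter} is at most $e^{3\kappa L\eta n}\bar\varphi_i(n(z_i+2\eta),\lambda_{>i})$, to which eq.~\eqref{eq:local} applies. Integrating, we get
\begin{equation}\label{eq:ub}
\lim_{\eta\downarrow0}\limsup_{n\to\infty}\frac1n\ln\PP_\Gamma\big(|\lambda_i/n-z_i|\leq\eta\text{ for all }i\leq q\big)\leq-\sum_{i=1}^qI_{\theta_i}(z_i).
\end{equation}
With probability tending to one, $\smax-o(1)\leq\lambda_i/n\leq R$. By compactness, eq.~\eqref{eq:ub} thus implies that $\lambda_i/n\to x_i$ in probability.

{\it The likelihood ratio -}
We prove Theorem~\ref{thm:lr}. The two models share the law $P_q$. Fix a small $\eta$. Let $\mathcal Y$ be the set of $(y_1,\dots,y_q,\lambda')$ such that
\begin{equation*}
y_1\leq(R+\smax+1)n,\qquad y_i\geq y_{i+1}+\eta n\quad(i<q),\qquad y_q\geq\max(\lambda'_1,n\smax)+\eta n.
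\end{equation*}
Call a point of $\mathcal Y$ \emph{bad} if, in one of the two models, one of the factors of eq.~\eqref{eq:iter} violates eq.~\eqref{eq:local}.

Suppose that $i$ is the largest index of such a factor, in a given model. Then $(y_{>i},\lambda')$ lies in the exceptional set of level $i$. The later factors obey eq.~\eqref{eq:local}, so $p_q(\lambda')\leq e^{Cn}p_i(y_{>i},\lambda')$. Hence the bad points have measure at most $e^{Cn-cn^2}$ under $\dd y\otimes P_q$. By Markov's inequality, outside a set of $\lambda'$ of $P_q$-probability $e^{Cn-cn^2}$, the bad $y$ have volume less than $1$. By eq.~\eqref{eq:transfer}, we may assume that $\lambda_{>q}$ is outside this set.

Given $\lambda$ with $\lambda_1\leq Rn$, consider the unit cube with lowest corner $y_i=n\hat x_i+2(q+1-i)\eta n$. For large $n$, all $(y,\lambda_{>q})$ with $y$ in this cube lie in $\mathcal Y$, so one of them is not bad. At this point,
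\begin{equation*}
\Big|\frac1n\ln\frac{p_\Gamma}{p_{\tG}}(y,\lambda_{>q})-\sum_{i\leq q}\big[I_{\tilde\theta_i}(y_i/n)-I_{\theta_i}(y_i/n)\big]\Big|\leq2q\epsilon.
\end{equation*}

It remains to move $y$ back to $(\lambda_1,\dots,\lambda_q)$. The empirical spectral law concentrates at speed $n^2$ \cite{gz00}, so $\lambda_q\geq n(\smax-\eta)$ except with probability $e^{-cn^2}$. Then $|y_i-\lambda_i|\leq(2q+2)\eta n$. In the ratio $p_\Gamma/p_{\tG}$ the products in eq.~\eqref{eq:wishart} cancel, so its logarithm is $\kappa L$-Lipschitz in each $\lambda_i$. Since the functions $I_\theta$ are continuous and $\eta,\epsilon$ are arbitrary, the theorem follows.

{\it No test can do better -}
We prove $(i)$ in Theorem~\ref{thm:opt}, by the change of measure of \cite{bahadur,ragha}. Take $\tilde d\in\cH$ with $\tilde d_q\geq\dmax$. The matrix $\tG=\mathrm{Diag}(\tilde d_1,\dots,\tilde d_q,d_{q+1},\dots,d_m)$ belongs to $\cH_n$. Since $I_{\theta_i}(x_i)=0$, Theorem~\ref{thm:lr} shows that $n^{-1}\ln(p_\Gamma/p_{\tG})\to D\equiv\sum_iI_{1/\tilde d_i}(x_i)$ in $\PP_\Gamma$-probability. Any $p$-value therefore satisfies
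\begin{equation*}
\PP_\Gamma\big(\pi_n\leq e^{-n(D+2\epsilon)}\big)\leq\PP_\Gamma\big(p_\Gamma>e^{n(D+\epsilon)}p_{\tG}\big)+e^{-n\epsilon}\to0.
\end{equation*}
Minimizing over $\tilde d$ gives $(i)$.

In Theorem~\ref{thm:tr}(b), the same argument applies to $\tG=\mathrm{Diag}(\dmax,d_2,\dots,d_m)$. Its top eigenvalue has multiplicity of order $n$, so $\tG\in\cH_n$ for large $n$, and $D=I(x)$.

{\it Reaching the bound -}
All the claims $(ii)$ follow from one lemma.

\begin{lemma}\label{lem:ach}
Let $\Gamma$ satisfy (A), let $E<\infty$, and suppose that $\PP_\Gamma(\pi_n^\star>e^{-nE})\not\to0$. Then along a subsequence there are $\tG\in\cH_n$ satisfying (A) with the same $\rho$, such that for all fixed $j$ and $k$,
\begin{equation*}
\Tr\tG^j=\Tr\Gamma^j+O(\sqrt n),\qquad\sum_{i\leq k}I_{\tilde\theta_i}(x_i)\leq E.
\end{equation*}
\end{lemma}

\begin{proof}
Fix $R>L(1+\sqrt\alpha)^2$. Let $F_j\equiv\Tr g_j(S/n)$, where $g_j$ is smooth, compactly supported, and equal to $u^j$ on $[0,R]$. As a function of $\Gamma^{-1/2}X$, $F_j$ has a bounded Lipschitz constant. Hence, uniformly over covariances with spectrum in $[1/L,L]$,
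\begin{equation}\label{eq:conc}
\PP(|F_j-\E F_j|\geq t)\leq2e^{-c_jt^2}.
\end{equation}
Along a subsequence, we can thus pick spectra $\lambda$ with $\pi_n^\star(\lambda)>e^{-nE}$, such that $\lambda_i/n\to x_i$ and $F_j(\lambda)=\E_\Gamma F_j+O(\sqrt n)$ for all $i,j$. By eq.~\eqref{eq:pstar}, there are $\tG\in\cH_n$ such that, for every $k$,
\begin{equation}\label{eq:cell}
\PP_{\tG}(C_k=C_k(\lambda))\geq e^{-nE-O(\ln n)}.
\end{equation}
On this event $|F_j-F_j(\lambda)|\leq1$ for $j\leq k$. Comparing with eq.~\eqref{eq:conc} gives $\E_{\tG}F_j=\E_\Gamma F_j+O(\sqrt n)$.

By Wick's formula, $\E_\Gamma F_j/n$ equals $\Tr\Gamma^j/n$, plus a fixed polynomial in $(\Tr\Gamma^l/n)_{l<j}$, plus $O(1/n)$. The truncation at $R$ only adds an exponentially small error. The first claim follows by induction on $j$, and it implies that the spectral law of $\tG$ converges to $\rho$. Along a further subsequence, every $\tilde d_i$ converges. The second claim then follows from eq.~\eqref{eq:cell} and from eq.~\eqref{eq:ub} applied to $\tG$.
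\end{proof}

In each case we check that the conclusion of Lemma~\ref{lem:ach} forces $E\geq\cE$.
\begin{itemize}
\item In Theorem~\ref{thm:opt}, the point $(1/\tilde\theta_i)_{i\leq q}$ lies in $\cH$, and $1/\tilde\theta_q\geq\dmax$.
\item In Theorem~\ref{thm:tr}(a), all $\tilde\theta_i$ are equal and $x_i=\smax$ for $i\geq2$. The minimization leading to eq.~\eqref{eq:tie} gives, for every $k$,
\begin{equation}\label{eq:Ik}
E\geq\cE_k\equiv\kappa\Big[k\,U\Big(\smax+\frac{x-\smax}k\Big)-(k-1)U(\smax)-U(x)\Big].
\end{equation}
Since $U'=G$, we have $\cE_k\to I_\star(x)$ as $k\to\infty$.
\item In Theorem~\ref{thm:tr}(b), let $Q(t)\equiv\prod_s(t-s)^2$, where $s$ runs over the support of $\rho$. Then $q_nQ(\tilde d_1)\leq\Tr Q(\tG)=Q(d_1)+O(\sqrt n)$. So $Q(\tilde d_1)\to0$, hence $\tilde\theta_1=1/\dmax$ and $E\geq I(x)$.
\end{itemize}

{\it Beyond finite rank -}
Only $(i)$ in Theorem~\ref{thm:tr}(a) remains. The null hypothesis now involves a growing number of eigenvalues, so Theorem~\ref{thm:lr} is not enough. We plant these eigenvalues in random directions, as in contiguity arguments for spiked white noise \cite{omh,pwbm}. To reach the threshold $\omega_c$, the law of the directions is adapted to the background.

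\begin{lemma}\label{lem:hide}
Assume (A) and $d_2\leq\dmax$. Let $\Gamma'\equiv\mathrm{Diag}(d_2,\dots,d_m)$, $\omega_c<\theta<1/\dmax$ and $1\leq q=o(\sqrt n)$. There is a random rank-$q$ perturbation $\Gamma_V$ of $\Gamma'$ such that $\Gamma'\leq\Gamma_V\leq1/\theta$ and $1/\theta$ is an eigenvalue of multiplicity $q$. Moreover, for $n$ observations, the likelihood ratio $\mathcal L\equiv\E_V[\dd\PP_{\Gamma_V}/\dd\PP_{\Gamma'}]$ satisfies $\ln\mathcal L\geq-O_\PP(q^2)$ under $\PP_{\Gamma'}$.
\end{lemma}

This is proven in Appendix~\ref{app:hide}. Take $q=q_n$, any $p$-value $\pi_n$, and the event
\begin{equation*}
\mathcal A_n\equiv\big\{\pi_n\leq e^{-n(I_\theta(x)+3\epsilon)},\ |\lambda_1/n-x|\leq\eta\big\}.
\end{equation*}
Since $x>\smax$, we have $\theta_1<\omega_c<\theta$. For large $n$, the matrices $d_1\oplus\Gamma_V$ and $\theta^{-1}\oplus\Gamma_V$ thus differ only in their largest eigenvalue, and the second one belongs to $\cH_n$. Along any sequence of values of $V$, both satisfy (A) with the same $\rho$.

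For small $\eta$, Theorem~\ref{thm:lr} bounds the ratio of their spectral densities on $\mathcal A_n$ by $e^{n(I_\theta(x)+2\epsilon)}$, outside an event of probability $e^{-cn^2}$. Hence $\PP_{d_1\oplus\Gamma_V}(\mathcal A_n)\leq2e^{-\epsilon n}$ for large $n$. This is uniform in $V$, since the sequence was arbitrary. Averaging over $V$ gives $\E_\Gamma[\mathcal L\,\mathbf 1_{\mathcal A_n}]\leq2e^{-\epsilon n}$, where $\mathcal L$ is evaluated on the last $m-1$ rows of $X$. As $q_n^2=o(n)$,
\begin{equation*}
\PP_\Gamma(\mathcal A_n)\leq2e^{-\epsilon n/2}+\PP_\Gamma(\mathcal L<e^{-\epsilon n/2})\to0.
\end{equation*}
Finally $\lambda_1/n\to x$, and $I_\theta(x)\to I_{\omega_c}(x)=I_\star(x)$ as $\theta\downarrow\omega_c$. This completes the proofs.

{\bf Conclusion -}
For Gaussian data satisfying (A) with finitely many outliers, we found the optimal significance of every closed hypothesis on finitely many leading population eigenvalues. Whether the rate of \cite{maillard} can be claimed from data depends on how many eigenvalues the null hypothesis places at the top of the spectrum. We have not determined the exponent at $q_n\asymp\sqrt n$, nor beyond that scale when $\rho$ has infinite support. In the latter case, a deformation of the bulk might conceal more eigenvalues.

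\newpage
\setcounter{secnumdepth}{2}
\appendix
\begin{center}\Large SUPPLEMENTARY MATERIAL\end{center}

\section{The cost of removing one eigenvalue}\label{app:step}

We prove Proposition~\ref{prop:step}, writing $\theta\equiv\theta_1$. We use the rank-one asymptotics of \cite[Theorem~6]{gm}, in the variational form used in \cite{maillard}. If the $m\times m$ Hermitian matrices $M$ have bounded norm, smallest eigenvalue $0$ and limiting spectral law $\nu$, then
\begin{equation}\label{eq:gm}
\frac1{\kappa n}\ln\E_ue^{-\kappa n\,u^\dagger Mu}\to\alpha\ln\alpha-\alpha+\inf_{\zeta>0}\Big[\zeta-\alpha\int\ln(\zeta+k)\,\nu(\dd k)\Big].
\end{equation}

\subsection{Reduction to a variational problem}

For $x>\smax$ and $\zeta>0$, define
\begin{equation*}
e(t)\equiv1-\theta t,\qquad A_\zeta(t)\equiv\zeta+\frac{x\,e(t)}t,\qquad D_\zeta(t)\equiv\frac{e(t)}{A_\zeta(t)}.
\end{equation*}
When these functions are applied to $\Gamma'$, we replace $\theta$ by $1/d_1$. Writing $X'=\Gamma'^{1/2}Z$, we have
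\begin{equation}\label{eq:det}
\det\Big(\zeta+\frac{K(nx)}{\kappa n}\Big)=\det A_\zeta(\Gamma')\ \det\Big(1-\frac{Z^\dagger D_\zeta(\Gamma')Z}n\Big).
\end{equation}
Note that $0\leq D_\zeta(t)\leq(t/x)(1+\zeta/(xL))^{-1}$. If $\|S'\|\leq nx$, the eigenvalues of $Z^\dagger D_\zeta(\Gamma')Z/n$ therefore stay away from $1$. Their limiting law $\sigma_\zeta$ is the analogue of $\sigma$ for the image of $\rho$ under $D_\zeta$, and its edge is at most $\smax/x<1$.

Enumerate the rational pairs $(x,\zeta)$. Let $\mathcal G_j$ be the event that the spectral laws of $X'^\dagger X'/n$, and of $Z^\dagger D_\zeta(\Gamma')Z/n$ for the first $j$ pairs, are within $1/j$ of their limits in the bounded Lipschitz distance. By \cite{gz00}, $\PP(\mathcal G_j^c)\leq e^{-c_jn^2}$ for large $n$. We claim that for some $j$ and all large $n$, eq.~\eqref{eq:local} holds on $\mathcal G_j$ with $\varphi$ in place of $\bar\varphi$.

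The claim implies the proposition. Indeed, by Markov's inequality, $\PP(\mathcal G_j^c|\lambda')\leq e^{-c_jn^2/2}$ outside a set of $\lambda'$ of probability $e^{-c_jn^2/2}$. By eq.~\eqref{eq:crude}, $\mathcal G_j^c$ then contributes negligibly to $\bar\varphi$.

Suppose that the claim fails. Then there are $n_j\to\infty$, points of $\mathcal G_j$ and values $y_j$ violating the estimate, and we may assume that $y_j/n_j$ converges. On $y\geq\|S'\|+\eta n$, $\ln\varphi$ is Lipschitz in $y$, uniformly in $n$. After halving $\epsilon$, we may thus take $y_j=n_jx$, with $x$ rational and slightly above the limit. Along this sequence, $n^{-1}$ times the logarithm of eq.~\eqref{eq:det} converges, for rational $\zeta$, to
\begin{equation*}
\ell(\zeta)\equiv\alpha\int\ln A_\zeta\,\dd\rho+\int\ln(1-u)\,\sigma_\zeta(\dd u).
\end{equation*}
Pass to a subsequence on which the spectral law of $M=0\oplus K(nx)/(\kappa n)$ converges to some $\nu$. By continuity, $\ell(\zeta)=\alpha\int\ln(\zeta+k)\,\nu(\dd k)$ for all $\zeta>0$. In particular, $\ell$ is concave. Eqs.~\eqref{eq:stirling}, \eqref{eq:phi} and \eqref{eq:gm} give
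\begin{equation}\label{eq:limphi}
\frac{\ln\varphi(nx,S')}{\kappa n}\to2U(x)+h+\inf_{\zeta>0}[\zeta-\ell(\zeta)],\qquad h\equiv1+\ln\frac\theta x-\theta x+\alpha\int\ln\frac xt\,\rho(\dd t).
\end{equation}
Put $a\equiv G(x)$ and $b\equiv\min(\theta,\oG(x))$. We show below that
\begin{equation}\label{eq:var}
\inf_{\zeta>0}[\zeta-\ell(\zeta)]=-\Phi_x(a)-\Phi_x(b)-h.
\end{equation}
By eqs.~\eqref{eq:U} and \eqref{eq:I}, the limit in eq.~\eqref{eq:limphi} is then $-I_\theta(x)/\kappa$. This is the desired contradiction.

\subsection{Simplifying the rate function}

Call $\omega>0$ \emph{admissible} for $\zeta$ if $\omega D_\zeta<1$ on the support of $\rho$ and $\alpha\int[\omega D_\zeta/(1-\omega D_\zeta)]^2\dd\rho<1$. This says that $\omega$ lies on the decreasing branch of the function $\psi$ associated with $\sigma_\zeta$. Eq.~\eqref{eq:U}, applied to $\sigma_\zeta$ at the point $1$, gives for admissible $\omega$
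\begin{equation}\label{eq:ell}
\ell(\zeta)\leq\ell(\zeta,\omega)\equiv\omega-1-\ln\omega+\alpha\int\ln(A_\zeta-\omega e)\,\dd\rho.
\end{equation}
Equality holds if
\begin{equation}\label{eq:crit}
\frac1\omega+\alpha\int\frac{e\,\dd\rho}{A_\zeta-\omega e}=1.
\end{equation}
(If $D_\zeta$ vanishes on the support of $\rho$, both statements are immediate.)

We choose
\begin{equation*}
\omega_0\equiv\frac{xab}\theta,\qquad\zeta_0\equiv\frac{x(\theta-a)(\theta-b)}\theta,\qquad\text{so that}\qquad A_{\zeta_0}(t)-\omega_0e(t)=\frac xt(1-at)(1-bt).
\end{equation*}
Substituting, $\zeta_0-\ell(\zeta_0,\omega_0)$ is the right side of eq.~\eqref{eq:var}. Let $\delta\equiv[\psi(b)-\psi(a)]/(b-a)$, or $\delta\equiv\psi'(a)$ if $a=b$. Since $\psi(a)=x$ and $b\leq\oG(x)$, $\delta$ is finite and $\delta\leq0$. Partial fractions give
\begin{equation}\label{eq:pf}
\alpha\int\frac{t\,\rho(\dd t)}{(1-at)(1-bt)}=x+b\delta,\qquad\alpha\int\frac{ab\,t^2\,\rho(\dd t)}{(1-at)(1-bt)}=1+ab\delta.
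\end{equation}
By concavity of the logarithm and the first identity,
\begin{equation}\label{eq:tangent}
\ell(\zeta,\omega_0)\leq\ell(\zeta_0,\omega_0)+(\zeta-\zeta_0)(1+b\delta/x).
\end{equation}

{\it The case $b<\theta$ -}
Here $a<b<1/\dmax$, $\delta=0$ and $\zeta_0>0$. On the support of $\rho$,
\begin{equation*}
\Big[\frac{\omega_0D_{\zeta_0}}{1-\omega_0D_{\zeta_0}}\Big]^2=\Big[\frac{ab\,t(1-\theta t)}{\theta(1-at)(1-bt)}\Big]^2\leq\frac{ab}{\theta^2}\,\frac{ab\,t^2}{(1-at)(1-bt)}.
\end{equation*}
Since $ab<\theta^2$, eq.~\eqref{eq:pf} shows that $\omega_0$ is admissible for $\zeta_0$, hence for all nearby $\zeta$. It also shows that the left side of eq.~\eqref{eq:crit} at $(\zeta_0,\omega_0)$ is $1/\omega_0+1-\theta/(xab)=1$. So $\ell(\zeta_0)=\ell(\zeta_0,\omega_0)$. By eqs.~\eqref{eq:ell} and \eqref{eq:tangent}, $\zeta_0$ is a local minimum of the convex function $\zeta-\ell(\zeta)$. This proves eq.~\eqref{eq:var}.

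{\it The case $b=\theta$ -}
Here $\zeta_0=0$ and $\omega_0=xa$. Since $D_\zeta(t)\leq t/x$ and $a<\omega_c$, $\omega_0$ is admissible for every $\zeta>0$. Eqs.~\eqref{eq:ell} and \eqref{eq:tangent} give $\ell(\zeta)\leq\ell(0,\omega_0)+\zeta$. On the other hand, $A_\zeta\geq A_0$ and $D_\zeta(t)\leq t/x$ imply
\begin{equation*}
\ell(\zeta)\geq\alpha\int\ln A_0\,\dd\rho+U(x)-\ln x=\ell(0,\omega_0),
\end{equation*}
which is finite because $\psi(\theta)<\infty$. The infimum in eq.~\eqref{eq:var} is thus $-\ell(0,\omega_0)$, approached as $\zeta\downarrow0$.

\section{Hiding $o(\sqrt n)$ eigenvalues}\label{app:hide}

We prove Lemma~\ref{lem:hide}.

\subsection{The random covariance}

Define
\begin{equation*}
F\equiv\frac{\theta\Gamma'}{1-\theta\Gamma'},\qquad t_k\equiv\frac{\Tr F^k}n,\qquad\gamma\equiv\frac1{t_1+t_2},\qquad\omega\equiv\frac1{\gamma t_2},\qquad A\equiv\omega+(\gamma F)^{-1}.
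\end{equation*}
All of these are bounded above and away from zero, and $\gamma t_1=1-1/\omega$. Since $\theta>\omega_c$, we have $t_2\to1+\theta^2\psi'(\theta)>1$.

Let $V$ have $q$ independent centered Gaussian columns with covariance $\gamma F/n$. The density of a column is proportional to $e^{-\kappa n\,v^\dagger(A-\omega)v}$. Set
\begin{equation*}
\Gamma_V^{-1}\equiv\Gamma'^{-1/2}\Big[1-V\big(V^\dagger(1+F)V\big)^{-1}V^\dagger\Big]\Gamma'^{-1/2}.
\end{equation*}
Let $\Pi$ be the orthogonal projection on the range of $(1+F)^{1/2}V$. Since $(1+F)^{-1}=1-\theta\Gamma'$,
\begin{equation*}
\Gamma_V^{-1}-\theta=(\Gamma'^{-1}-\theta)^{1/2}(1-\Pi)(\Gamma'^{-1}-\theta)^{1/2}.
\end{equation*}
This gives the stated properties of $\Gamma_V$.

Write the $n$ observations as $\Gamma'^{1/2}Z$, and let $W\equiv ZZ^\dagger/n$. With $M_1\equiv V^\dagger V$, $M_2\equiv V^\dagger FV$ and $M_3\equiv V^\dagger WV$, the ratio of Gaussian densities gives
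\begin{equation}\label{eq:L}
\mathcal L=\E_Ve^{\kappa nf},\qquad f\equiv\ln\det M_2-\ln\det(M_1+M_2)+\Tr\big[(M_1+M_2)^{-1}M_3\big].
\end{equation}

\subsection{Estimates on the data}

We use two known facts on $Z^\dagger DZ/n$, for deterministic $D\geq0$ with bounded norm and a limiting spectral law. Let $\sigma_n$ be its Marchenko-Pastur law computed with the finite-$n$ parameters. First, a fixed compact interval in $(0,\infty)$ that stays at positive distance from the supports of the $\sigma_n$ contains no eigenvalue, with probability tending to one \cite{bs}. Second, $\Tr g(Z^\dagger DZ/n)=n\int g\,\dd\sigma_n+O_\PP(1)$ for smooth compactly supported $g$ \cite{ny}.

Take $D=A^{-1}$. The associated function is $\psi_A(w)=1/w+n^{-1}\Tr(A-w)^{-1}$, and
\begin{equation*}
\psi_A(\omega)=1,\qquad\psi_A'(\omega)=\gamma^2t_2(1-t_2)\leq-c,\qquad A-\omega\geq c.
\end{equation*}
The edge of $\sigma_n$ therefore stays below $1$ by a fixed margin. Since $\|W\|\leq C$ with probability tending to one, the first fact gives $A-W\geq c$ with probability tending to one. The second fact and eq.~\eqref{eq:U} give
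\begin{equation}\label{eq:logdet}
\ln\det(A-W)=\ln\det(A-\omega)+n(\omega-1-\ln\omega)+O_\PP(1).
\end{equation}

Let $\Theta\in\{1,F,A\}$. The same argument applies to $A+s\Theta$ for $s=\pm n^{-1/2}$, with $\omega$ replaced by the nearby root of $\psi_{A+s\Theta}=1$. The deterministic part of eq.~\eqref{eq:logdet} is then a smooth function of $s$. Its derivative at $0$ is $\Tr\Theta(A-\omega)^{-1}$, and its second derivative is $O(n)$ by the implicit function theorem. The left side is concave in $s$, so its derivative at $0$ lies between the two difference quotients. Hence
\begin{equation}\label{eq:traces}
n^{-1}\Tr\Theta(A-W)^{-1}=n^{-1}\gamma\Tr\Theta F+O_\PP(n^{-1/2}).
\end{equation}

\subsection{Tilting the directions}

Let $\Delta$ be the difference between $(M_1,M_2,M_3)$ and the triple of scalar matrices $(1-1/\omega,\,1/\omega,\,\omega-1)$. If the Frobenius norm $\|\Delta\|_2$ is below a small constant, Taylor's formula gives
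\begin{equation}\label{eq:taylor}
f\geq f_0-C\|\Delta\|_2^2,\qquad f_0\equiv q(\omega-1-\ln\omega)+\Tr V^\dagger(W-\omega)V,
\end{equation}
with $C$ independent of $q$. By Gaussian integration and eq.~\eqref{eq:logdet},
\begin{equation*}
\E_Ve^{\kappa nf_0}=\Big[e^{n(\omega-1-\ln\omega)}\frac{\det(A-\omega)}{\det(A-W)}\Big]^{\kappa q}=e^{O_\PP(q)}.
\end{equation*}

Under the law of $V$ tilted by $e^{\kappa nf_0}$, the columns are independent, with covariance $(A-W)^{-1}/n$. Each entry of $\Delta$ then has variance $O(1/n)$, and the off-diagonal entries are centered. By eq.~\eqref{eq:traces}, the diagonal entries have mean $O_\PP(n^{-1/2})$. For $M_3$ this uses $W(A-W)^{-1}=A(A-W)^{-1}-1$ and $\omega\gamma t_1=\omega-1$.

By Markov's inequality, with tilted probability at least $1/2$, $\|\Delta\|_2^2$ is at most twice its mean. This mean is $O_\PP(q^2/n)$, which tends to zero. Restricting eq.~\eqref{eq:L} to that event and using eq.~\eqref{eq:taylor} gives $\ln\mathcal L\geq-O_\PP(q^2)$.

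\section{The explicit test}\label{app:test}

We prove Proposition~\ref{prop:test}.

\subsection{Validity}

Let $k\equiv q+2-\beta$. The statistic $T_q$ is almost surely continuous in the data, so by approximation we may assume that $\tilde d_1$ has multiplicity exactly $k$. We use two known facts.
\begin{itemize}
\item The lower left $(m-k)\times q$ block $Y$ of a Haar matrix has density proportional to $\det(1-Y^\dagger Y)^{\kappa(k-q+1)-1}$ on $\{\|Y\|\leq1\}$ \cite{forrester}. For our $k$, it is uniform.
\item If $\mathcal K$ is a symmetric convex set, the standard Gaussian measure of $\mathrm{Diag}(e^{s_1},e^{s_2},\dots)\mathcal K$ is log-concave in $(s_1,s_2,\dots)$ \cite{cfm}. It is nondecreasing in each $s_l$ by Anderson's inequality.
\end{itemize}

Apply Lemma~\ref{lem:id} to eq.~\eqref{eq:wishart}, with $0\oplus B=\kappa(\tG^{-1}-\tilde d_1^{-1})$. We treat $O'$ as an additional random variable, and condition on $O'$, $\lambda_{>q}$ and $\bar\lambda$. Let $\nu_1\geq\dots\geq\nu_{m-k}$ be the eigenvalues of the compression of $S'$ to the range of $B$. After a linear change of variables that does not depend on $\lambda_1,\dots,\lambda_q$, the average over $Y$ is proportional to
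\begin{equation*}
\int_{\mathcal K}e^{-\sum_{i,j}(\lambda_i-\nu_j)|\xi_{ij}|^2}\dd\xi\ \propto\ H(\lambda_1,\dots,\lambda_q)\prod_{i,j}(\lambda_i-\nu_j)^{-\kappa}.
\end{equation*}
Here $\mathcal K$ is symmetric and convex, and $H$ is the Gaussian measure of $\mathcal K$ dilated by the factors $\sqrt{2(\lambda_i-\nu_j)}$. The logarithms of these factors are concave, so $H$ is log-concave. It is also invariant under permutations.

The conditional density of $\lambda_1,\dots,\lambda_q>\lambda_{q+1}$ is thus proportional to
\begin{equation*}
\prod_{i<j\leq q}|\lambda_i-\lambda_j|^\beta\ e^{-T_q}\ H\prod_{i\leq q}g(\lambda_i).
\end{equation*}
For $\beta=2$, $g=1$. For $\beta=1$,
\begin{equation*}
g(y)^2=\frac{y-\lambda_m}y\prod_{j=1}^{m-q-1}\frac{y-\lambda_{q+j}}{y-\nu_j},
\end{equation*}
which is log-concave because $\lambda_m\geq0$ and, by interlacing, $\lambda_{q+j}\geq\nu_j$. Being log-concave and permutation invariant, $H\prod_ig(\lambda_i)$ is nonincreasing along each ray $\lambda_i=\bar\lambda+rv_i$, $r\geq0$, with $\sum_iv_i=0$.

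Condition also on the ray. The density of $r$ is $r^{f_q-1}e^{-T_q}$ times a nonincreasing function. On the ray, $t=T_q$ is convex and increasing in $r$ and vanishes at $r=0$, so $r/t$ and $\dd r/\dd t$ are nonincreasing. The density of $T_q$ is therefore $t^{f_q-1}e^{-t}$ times a nonincreasing function. This implies $\PP_{\tG}(T_q>t)\leq Q_q(t)$.

\subsection{Optimality}

Fix $l\leq q$, and let $\bar\lambda_l$ be the mean of $\lambda_1,\dots,\lambda_l$. By concavity of the logarithm, for each $j>q$,
\begin{equation*}
\sum_{i\leq q}\ln\frac{\bar\lambda-\lambda_j}{\lambda_i-\lambda_j}\geq\sum_{i\leq l}\ln\frac{\bar\lambda_l-\lambda_j}{\lambda_i-\lambda_j}\geq0.
\end{equation*}
We keep the terms with $\lambda_j<n(\smax-\eta)$, let $n\to\infty$ using $q=o(n)$, and then let $\eta\downarrow0$. The law $\sigma$ has no atom at $\smax$, since $G(\smax)<\infty$. We obtain $T_q/n\geq\cE_l-o_\PP(1)$, with $\cE_l$ as in eq.~\eqref{eq:Ik}, and $\cE_l\to I_\star(x)$.

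Finally, $Q_q(t)\leq\epsilon^{-f_q}e^{-(1-\epsilon)t}$ for $0<\epsilon<1$, and $f_q=o(n)$. Hence $-n^{-1}\ln Q_q(T_q)\geq I_\star(x)-o_\PP(1)$. The matching upper bound is part $(i)$ of Theorem~\ref{thm:tr}(a).

\end{document}
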